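\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\alg}{\textsc{Mid-PD}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\begin{document}

\begin{center}
{\LARGE\bf Mid-PD: Fair and Robust Federated Learning\\[2mm] with the Uploads of Plain Averaging}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent
We show that distributionally robust federated learning attains the accelerated gradient complexity of average-loss minimization, provided that clients report their scalar losses. For $N$ clients and condition number $\kappa$, our algorithm \alg{} reaches accuracy $\eps$ with $O((N+\sqrt{N\kappa})\log\frac1\eps)$ gradient uploads in $O(\sqrt{\kappa\log N}\log\frac1\eps)$ rounds. This holds for every convex set of client weights and every convex penalty, including the unpenalized worst-client objective. It needs no bound on gradients or heterogeneity. The best previous linear rate in this generality used $O(N\sqrt\kappa\log\frac1\eps)$ uploads. Our upload bound is optimal up to a constant when $N\le\kappa$, and up to the logarithm otherwise. For CVaR at a fixed level, the number of rounds is also optimal up to a constant. The main idea is to smooth the objective with one temperature per client, equal to the Jensen gap of that client's loss.
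\end{abstract}

\section{Introduction}
In federated learning, a server trains a model on data that stays with its clients \cite{fedavg}. A main cost of training is the upload of model-sized vectors. For the average loss this cost is well understood. With control variates and acceleration, the server needs gradients from only about $\sqrt N$ of the $N$ clients per round, and it converges as fast as if it heard from all of them \cite{katyusha}.

A model with low average loss can still serve some clients badly. Distributionally robust optimization (DRO) addresses this by letting an adversary choose the client weights \cite{afl,drfa}. Yu, Karimireddy, Ma and Jordan \cite{scaffpd} asked whether federated DRO can be solved at the rates available for the average. Their method, \textsc{Scaff-PD}, updates the weights from scalar loss reports and corrects the model update with control variates. It converges linearly when the penalty on the weights is strongly convex, but every client uploads in every round.

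Sampling clients is harder for a robust objective. Control variates estimate the gradient for \emph{given} weights. To choose the weights, however, the server must predict how its next step changes each client's loss, and this appears to require all $N$ current gradients. Known methods either collect all of them or pay for the size of the gradients and the nonsmoothness of the objective. We therefore ask:
\begin{center}
\parbox{0.9\textwidth}{\emph{Can a robust objective be minimized with as few uploads, and at the same time as few rounds, as the average objective?}}
\end{center}

\subsection{Our Contributions}

\paragraph{Framework.} We study the formulation of \cite{scaffpd}, with a regularizer $\omega$ made explicit:
\begin{equation}\label{eq:dro}
\min_{x\in\R^d}\ F(x):=\Phi(x)+\omega(x),\qquad
\Phi(x):=\max_{\lambda\in\Lambda}\Big\{\sum_{i=1}^N\lambda_if_i(x)-\psi(\lambda)\Big\}.
\end{equation}
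As in \textsc{Scaff-PD}, all clients report exact scalar losses in each iteration. We count rounds, vector uploads and stochastic gradients separately.

\paragraph{Algorithm.} \alg{} stores the clients' gradients at an anchor point $a$. The error of client $i$'s stored gradient at $x$ is controlled by the Jensen gap $f_i(x)+f_i(a)-2f_i(\frac{x+a}2)$, which the server can read from loss reports. We use this gap as a smoothing temperature for client $i$. The resulting bias can be large, but moving halfway back to the anchor cancels it.

\paragraph{Convergence.} \alg{} converges linearly for every convex $\Lambda$ and $\psi$, with the upload count of Katyusha (Table~\ref{tab}). Its round count exceeds Katyusha's by a factor $\sqrt\ell$. Here $\ell=O(\log N)$ always, and $\ell=O(1)$ for CVaR and $\chi^2$ balls of fixed size. With noisy gradients and $N\le\kappa$, the noise costs $\widetilde O(\zeta^2/(\mu\eps))$ samples over all clients together. The corresponding guarantee in \cite{scaffpd} is $N$ times larger.

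\paragraph{Optimality.} We show that the classical lower bounds for the average persist when loss reports are free, and that they apply to each of the usual robust objectives.

\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Method & Objective & Rounds & Uploads\\
\midrule
Katyusha \cite{katyusha} & average only & $\sqrt\kappa$ & $N+\sqrt{N\kappa}$\\
\textsc{Scaff-PD} \cite{scaffpd} & $\psi$ strongly convex & $\kappa+C$ & $N(\kappa+C)$\\
\textsc{Drago} \cite{drago}, batch size 1 & $\psi$ strongly convex & same as uploads & $N(1+\lambda_{\max}\kappa+C)$\\
Nesterov \cite{nesterov}, DRAO \cite{drao} & $\psi$ convex & $\sqrt\kappa$ & $N\sqrt\kappa$\\
\alg{} & $\psi$ convex & $\sqrt{\ell\kappa}$ & $N+\sqrt{N\kappa}$\\
\bottomrule
\end{tabular}
\caption{Linear rates, omitting constants and $\log(1/\eps)$. For $G$-Lipschitz losses and a $\mu_\lambda$-strongly convex penalty, $C=\sqrt{NG^2/(\mu\mu_\lambda)}$. The largest feasible weight is $\lambda_{\max}$. Katyusha and \textsc{Drago} do not collect all losses in each iteration.}\label{tab}
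\end{table}

\section{Related Work}

\paragraph{Average objectives.} Control variates were introduced for finite sums in SVRG \cite{svrg} and brought to federated learning by \textsc{Scaffold} \cite{scaffold}. Accelerated versions need $O((N+\sqrt{N\kappa})\log\frac1\eps)$ gradients \cite{katyusha,lanzhou,varag}, which is essentially optimal \cite{ws,lanzhou}. We borrow Katyusha's momentum toward the anchor.

\paragraph{Federated DRO.} Besides \textsc{Scaff-PD}, there are methods with local steps, sampling or compression that converge at sublinear rates \cite{afl,drfa,bai}. The closest result to ours is that of Lan and Zhang \cite{drao}, which extends Nesterov's method for a finite maximum \cite[Section~2.3]{nesterov} to general $\Lambda$ and $\psi$. It attains the optimal number of rounds by collecting all $N$ gradients in each round and solving a linearized saddle problem on the server. Our server solves a problem of the same type, built from stale gradients.

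\paragraph{Sampling methods for DRO.} \textsc{Drago} \cite{drago} converges linearly, at a rate that degrades as the penalty vanishes. Ball acceleration \cite{ball,asi,hausler} and sampled subgradient methods \cite{gladin} need no penalty, and several of these works already count values and gradients separately. Their gradient counts are polynomial in $G/\eps$. Variance-reduced prox-linear methods \cite{zhangxiao} give sublinear stationarity guarantees for nonconvex problems. Our surrogate is a variant of Nesterov's smoothing \cite{smoothing}. To our knowledge, temperatures given by Jensen gaps, and the cancellation of their bias at the midpoint, are new.

\section{Problem Setup}
The server knows $\Lambda$, $\psi$, $\omega$ and the constants below. In a \emph{round} it sends query points to clients and receives their replies. A reply is either a \emph{loss report}, which is the scalar $f_i(x)$, or an \emph{upload}, which is a vector in $\R^d$ computed from gradient queries to $f_i$ at one point.

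\textbf{Notation.} Let $x^\star$ minimize $F$, and let $\gap(x)=F(x)-F(x^\star)$. We start from $x^0$ with $\gap(x^0)\le\Delta_0$ and take $\eps\le\Delta_0/2$. The size of $\Lambda$ enters only through
\[
\chi=\max_{\lambda\in\Lambda}\|\lambda\|^2\in[1/N,1],\qquad \ell=1+\ln(1+N\chi).
\]

\textbf{Choosing $\psi$ and $\Lambda$.} Taking $\Lambda$ to be the simplex gives the worst-client objective ($\psi=0$) and the $\chi^2$- and KL-penalized objectives, with $\ell=1+\ln(1+N)$. CVaR at level $\alpha$ has $N\chi\le1/\alpha$. The ball $\frac1{2N}\sum_i(N\lambda_i-1)^2\le r$ has $N\chi\le1+2r$.

\textbf{Definitions and assumptions.} A function is $L$-smooth if its gradient is $L$-Lipschitz.

\begin{assumption}\label{as:main}
The set $\Lambda$ is a nonempty closed convex subset of the probability simplex, and $\psi$ is convex and continuous on $\Lambda$. Each $f_i:\R^d\to\R$ is convex and $L$-smooth. The function $\omega:\R^d\to\R\cup\{\infty\}$ is proper, closed and $\mu$-strongly convex, and $\kappa=L/\mu\ge1$.
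\end{assumption}

If the losses themselves are $\mu$-strongly convex, as in \cite{scaffpd}, we subtract $\omega(x)=\frac\mu2\|x\|^2$ from each. Since $\gap(x)\ge\frac\mu2\|x-x^\star\|^2$, our results also bound the distance to $x^\star$.

\begin{assumption}\label{as:noise}
Each gradient query to $f_i$ at $x$ returns an independent unbiased estimate of $\nabla f_i(x)$ with variance at most $\zeta^2$.
\end{assumption}

\section{\alg: Accelerated Primal-Dual Algorithm with Midpoint Smoothing}
The method runs in epochs (Algorithm~\ref{alg:outer}). An epoch has an anchor $a$, control variates $c_i\approx\nabla f_i(a)$, and a base temperature $\tau\ge0$, which is zero for exact gradients. Write
\[
\bar x=\tfrac12(x+a),\qquad \tilde f_i(x)=2f_i(\bar x)-f_i(a),\qquad s_i(x)=f_i(x)-\tilde f_i(x),\qquad c(\lambda)=\sum_i\lambda_ic_i .
\]
Thus $s_i(x)\ge0$ is the Jensen gap. Define $h$ on $[0,\infty)$ by
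\begin{equation}\label{eq:h}
h(0)=0,\qquad h'(0)=1,\qquad h''(t)=-\frac1{\ell\,(t+1/N)(1+t/\chi)} .
\end{equation}
Lemma~\ref{lem:sandwich} shows that $0\le h(t)\le t$. The surrogate used during the epoch is
\begin{align}
H(x,\lambda)&=\sum_i\Big[\lambda_i\tilde f_i(x)+h(\lambda_i)\big(s_i(x)+\tau\big)\Big]-\psi(\lambda)\label{eq:H1}\\
&=\sum_i\Big[\big(\lambda_i-h(\lambda_i)\big)\tilde f_i(x)+h(\lambda_i)\big(f_i(x)+\tau\big)\Big]-\psi(\lambda).\label{eq:H2}
\end{align}
The first form shows that $H$ is concave in $\lambda$, and the second that it is convex in $x$. Once the losses at $a$, $x$ and $\bar x$ are reported, the server knows the whole function $H(x,\cdot)$.

\begin{algorithm}[ht]
\caption{\alg$(x^0)$}\label{alg:outer}
\begin{algorithmic}
\STATE $a^0=w^0=x^0$
\FOR{$s=0,\dots,S-1$}
\STATE Every client reports $f_i(a^s)$ and uploads an estimate $c_i$ of $\nabla f_i(a^s)$
\STATE $(a^{s+1},w^{s+1})\leftarrow\textsc{Epoch}(a^s,w^s,\{c_i\},\tau_s,J_s)$
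\ENDFOR
\STATE \textbf{Return:} $a^S$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{\textsc{Epoch}$(a,w,\{c_i\},\tau,J)$}\label{alg:epoch}
\begin{algorithmic}
\STATE $y_0=a$, \ $w_0=w$, \ $\hat p_0=0$
\FOR{$t=1,\dots,K$}
\STATE \texttt{\# (1) Collect losses}
\STATE $x_t=(A_{t-1}y_{t-1}+\nu a+w_{t-1})/A_t$. Every client reports $f_i(x_t)$ and $f_i(\bar x_t)$
\STATE \texttt{\# (2) Choose the weights on the server}
\STATE Let $(z_t,\lambda_t)$ be a saddle point of
\begin{equation}\label{eq:sub}
\min_z\max_{\lambda\in\Lambda}\ A_tH(x_t,\lambda)+\ip{c(\lambda)+\hat p_{t-1}}{z-w_{t-1}}+\omega(z)+\tfrac{\beta_{t-1}}2\|z-w_{t-1}\|^2
\end{equation}
\STATE $y_t=x_t+(z_t-w_{t-1})/A_t$
\STATE \texttt{\# (3) Sample gradients}
\STATE Draw $b$ independent pairs $(i,u)$, equal to $(i,x_t)$ with probability $h(\lambda_{t,i})$ and to $(i,\bar x_t)$ with probability $\lambda_{t,i}-h(\lambda_{t,i})$
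\STATE For each pair, client $i$ uploads the mean $g$ of $J$ gradient queries at $u$
\STATE Let $\hat p_t$ be the mean of the $b$ vectors $g-c_i$
\STATE $w_t=\arg\min_z\big\{\ip{c(\lambda_t)+\hat p_t}{z}+\omega(z)+\frac{\beta_{t-1}}2\|z-w_{t-1}\|^2\big\}$
\ENDFOR
\STATE \textbf{Return:} $\big(\frac12(a+y_K),\,w_K\big)$
\end{algorithmic}
\end{algorithm}

\textbf{Midpoint Smoothing.} At accuracy $\eps$, a stale gradient can have squared error $L^2\|x-a\|^2\approx\kappa L\eps$. Ordinary smoothing must use a temperature of order $\eps$. It turns this error into curvature $\kappa L$, which undoes acceleration. In \eqref{eq:H1}, client $i$ instead has temperature $s_i(x)+\tau$, and its squared error is at most $6L$ times this temperature. The curvature is then only $O(\ell L)$ (Lemma~\ref{lem:smooth}). The surrogate need not be close to $\Phi$, but progress on it at $y$ implies half as much progress on $\Phi$ at $\frac12(a+y)$ (Lemma~\ref{lem:sandwich}).

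\textbf{Control Variates and Optimistic Steps.} The vectors $c_i$ can be arbitrarily large. They are handled implicitly in \eqref{eq:sub}, so their size never enters the analysis. Only the residual
\[
p(x,\lambda)=\nabla_xH(x,\lambda)-c(\lambda)
\]
is sampled. The weights must be chosen before sampling, so \eqref{eq:sub} uses the previous residual as a prediction, as in optimistic mirror descent \cite{optimistic}. Problem \eqref{eq:sub} is explicit and needs no communication. It has a saddle point because $\Lambda$ is compact and the objective is strongly convex in $z$. We assume that it is solved exactly.

\section{Theoretical Analysis}
We treat exact gradients first, then stochastic gradients, and then lower bounds. The proofs are in the appendix.

\subsection{Exact Gradients}
\begin{condition}\label{cond:par}
The parameters of Algorithm~\ref{alg:epoch} are
\begin{gather*}
\gamma=\sqrt{43\ell\kappa},\qquad K=\big\lceil\sqrt{\ell\min\{N,\kappa\}}\,\big\rceil,\qquad b=\lceil K/\ell\rceil,\\
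\nu=\gamma/K,\qquad A_t=6\gamma+t(1+\nu),\qquad \beta_t=\mu(\gamma+t).
\end{gather*}
We write $\theta=K/(16\gamma)$, so that $\theta\ge\frac1{105}\min\{1,\sqrt{N/\kappa}\}$.
\end{condition}

\begin{theorem}\label{thm:exact}
Let Assumption~\ref{as:main} and Condition~\ref{cond:par} hold. With exact gradients, $c_i=\nabla f_i(a^s)$, $\tau_s=0$ and $J_s=1$, Algorithm~\ref{alg:outer} satisfies
\[
\E\,\gap(a^S)\le2(1-\theta)^S\,\gap(x^0).
\]
Each epoch uses $2K+1$ rounds, $2K+1$ loss reports per client, and at most $8N$ uploads.
\end{theorem}

\begin{corollary}\label{cor:exact}
With exact gradients, an expected gap of at most $\eps$ is reached at the following cost.
\begin{itemize}
\item (strongly convex): Under Assumption~\ref{as:main},
\[
O\Big(\sqrt{\ell\kappa}\,\log\frac{\Delta_0}\eps\Big)\text{ rounds}\quad\text{and}\quad O\Big(\big(N+\sqrt{N\kappa}\big)\log\frac{\Delta_0}\eps\Big)\text{ uploads}.
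\]
\item (convex): If $\omega$ is only convex and $\|x^0-x^\star\|\le D$,
\[
O\Big(\sqrt\ell\log\frac{\Delta_0}\eps+\sqrt{\frac{\ell LD^2}\eps}\Big)\text{ rounds}\quad\text{and}\quad O\Big(N\log\frac{\Delta_0}\eps+\sqrt{\frac{NLD^2}\eps}\Big)\text{ uploads}.
\]
\end{itemize}
\end{corollary}

\begin{remark}
The saving in uploads over \cite{nesterov,drao} is a factor of order $\sqrt{\min\{N,\kappa\}}$. When $d\ge\sqrt{\ell N}$, the loss reports do not change the order of the total uplink volume, which is $O(d(N+\sqrt{N\kappa})\log(\Delta_0/\eps))$ real numbers.
\end{remark}

\begin{remark}
Counting losses separately is essential. For the maximum of $N$ smooth convex functions, Carmon et al.\ \cite[Table~1]{ball} show that $\Omega(N(LD^2/\eps)^{1/3})$ queries are needed when each query returns a value and a gradient. For large $N$ this is polynomially more than the average requires. Corollary~\ref{cor:exact} shows that the entire extra cost of robustness can be paid in scalars.
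\end{remark}

\subsection{Stochastic Gradients}
\begin{condition}\label{cond:noise}
Let $S$ be the least integer with $(1-\theta/2)^S\le\eps/(40\Delta_0)$, and set
\[
\tau_s=\theta\Delta_0(1-\theta/2)^s,\qquad J_s=\lceil72\zeta^2/(L\tau_s)\rceil,\qquad k=\lceil\log_2(20NS)\rceil .
\]
At the anchor, client $i$ forms $k$ independent means of $J_s$ gradient queries. It uploads as $c_i$ a mean that is within $\frac23\sqrt{2L\tau_s}$ of more than half of the means, or an arbitrary mean if there is none.
\end{condition}
This selection rule is the robust estimator of Nemirovski and Yudin \cite{ny}.

\begin{theorem}\label{thm:noise}
Let Assumptions~\ref{as:main} and~\ref{as:noise} hold with $\zeta>0$, and use Conditions~\ref{cond:par} and~\ref{cond:noise}. Then $\gap(a^S)\le\eps$ with probability at least $0.9$. The rounds and uploads obey the strongly convex bounds of Corollary~\ref{cor:exact}. The number of gradient queries, summed over all clients, is
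\[
O\Big(k\big(N+\sqrt{N\kappa}\big)\log\frac{\Delta_0}\eps+k\Big(1+\frac N\kappa\Big)\frac{\zeta^2}{\mu\eps}\Big).
\]
\end{theorem}

\begin{remark}
If $N>\kappa$, running the method with $L$ replaced by $N\mu$ removes the factor $N/\kappa$. The upload bound is unchanged, and the number of rounds becomes $O(\sqrt{\ell N}\log(\Delta_0/\eps))$.
\end{remark}

\subsection{Lower Bounds}
The next result covers all randomized protocols in our model, with no restriction to linear spans. Its hypothesis on $(\Lambda,\psi)$ holds for the average and for every example in Section~3.

\begin{theorem}\label{thm:lower}
Fix $(\Lambda,\psi)$ such that the uniform weights belong to $\Lambda$ and minimize $\psi$. Let $\kappa\ge4$ and $\eps\le\Delta_0/(64\kappa)$. Consider a protocol that makes at most $Q$ queries, where $Q$ is arbitrary but independent of $d$. Suppose that on every instance satisfying our assumptions it returns a point with gap at most $\eps$ with probability at least $1/2$. Then in the worst case it uses at least
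\begin{itemize}
\item $\frac1{16}\sqrt\kappa\ln(\Delta_0/\eps)$ rounds,
\item $\max\{N/2,\ \frac1{16}\sqrt{N\kappa}\ln(\Delta_0/\eps)\}$ uploads, and
\item $\zeta^2/(16\mu\eps)$ gradient queries.
\end{itemize}
The first two bounds hold even for $\zeta=0$.
\end{theorem}

\begin{remark}
For $N\le\kappa$, one run of \alg{} is therefore optimal in uploads up to a constant, in rounds up to $O(\sqrt\ell)$, and in gradient queries up to the logarithmic factor $O(k)$.
\end{remark}

\section{Conclusions}
With scalar loss reports, the smooth convex DRO problems \eqref{eq:dro} have the same accelerated upload complexity as the average, and nearly the same round complexity. Three limitations remain. Every client receives the model and evaluates two exact losses per iteration, and we do not claim that the number of loss reports is optimal. The server stores individual anchor gradients, so unlike \textsc{Scaff-PD} the method cannot run on securely aggregated vectors alone. Finally, we do not know whether the factor $\sqrt{\log N}$ in the rounds is necessary for the worst-client objective.

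\appendix

\section{Technical Lemmas}
The first two lemmas are standard.

\begin{lemma}[{\cite[Theorem~2.1.5]{nesterov}}]\label{lem:coco}
If $f$ is convex and $L$-smooth on $\R^d$, then for all $u,x$,
\[
f(u)\ge f(x)+\ip{\nabla f(x)}{u-x}+\tfrac1{2L}\|\nabla f(u)-\nabla f(x)\|^2 .
\]
\end{lemma}

\begin{lemma}[Optimistic step, cf.\ \cite{optimistic}]\label{lem:prox}
Let $w^+$ minimize $\ip g\cdot+\omega+\frac\beta2\|\cdot-w\|^2$, and let $z$ minimize the same function with $g'$ in place of $g$. Then for all $u$ in the domain of $\omega$,
\[
\ip g{z-u}+\omega(z)-\omega(u)\le\tfrac\beta2\|w-u\|^2-\tfrac{\beta+\mu}2\|w^+-u\|^2-\tfrac\beta2\|z-w\|^2+\tfrac1{2\beta}\|g-g'\|^2 .
\]
\end{lemma}
\begin{proof}
Strong convexity of the two objectives gives
\begin{align*}
\ip g{w^+-u}+\omega(w^+)-\omega(u)&\le\tfrac\beta2\|u-w\|^2-\tfrac\beta2\|w^+-w\|^2-\tfrac{\beta+\mu}2\|u-w^+\|^2,\\
\ip{g'}{z-w^+}+\omega(z)-\omega(w^+)&\le\tfrac\beta2\|w^+-w\|^2-\tfrac\beta2\|z-w\|^2-\tfrac\beta2\|z-w^+\|^2 .
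\end{align*}
Add these and use $\ip{g-g'}{z-w^+}\le\frac\beta2\|z-w^+\|^2+\frac1{2\beta}\|g-g'\|^2$.
\end{proof}

The next two lemmas describe the surrogate. Define
\[
P(x,y)=\max_{\lambda\in\Lambda}\big\{H(x,\lambda)+\ip{c(\lambda)}{y-x}\big\}.
\]
This is the server's prediction of the surrogate at $y$, made from losses at $x$ and gradients at $a$. The true value is $P(y,y)$.

\begin{lemma}[The midpoint cancels the bias]\label{lem:sandwich}
We have $0\le h'\le1$ and $0\le h(t)\le t$. For $\lambda\in\Lambda$, the function $H(\cdot,\lambda)$ is convex and $L$-smooth. For all $y$,
\[
2\Phi\big(\tfrac{y+a}2\big)-\Phi(a)\ \le\ P(y,y)\ \le\ \Phi(y)+\tau .
\]
\end{lemma}
\begin{proof}
The claims about $h$ follow from \eqref{eq:h} and
\[
\int_0^\infty\frac{dt}{(t+1/N)(1+t/\chi)}\le\int_0^\chi\frac{dt}{t+1/N}+\int_\chi^\infty\frac{\chi\,dt}{t^2}=\ell .
\]
By \eqref{eq:H2}, $H(\cdot,\lambda)$ is a constant plus a convex combination of the functions $f_i$ and $\tilde f_i$. These are convex and $L$-smooth.

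For the upper bound, replace $h(\lambda_i)$ by $\lambda_i$ in \eqref{eq:H1}. For the lower bound, let $\lambda$ attain $\Phi(\bar y)$ and replace $h(\lambda_i)$ by $0$:
\[
H(y,\lambda)\ge2\Big[\sum_i\lambda_if_i(\bar y)-\psi(\lambda)\Big]-\Big[\sum_i\lambda_if_i(a)-\psi(\lambda)\Big]\ge2\Phi(\bar y)-\Phi(a).\qedhere
\]
\end{proof}

Put $\xi=\sqrt{2L\tau}$ and $M=43\ell L$. Call an epoch \emph{accurate} if
\begin{equation}\label{eq:acc}
\|c_i-\nabla f_i(a)\|\le\xi\ \text{ for all } i,\qquad\text{and}\qquad\zeta^2/J\le\xi^2 .
\end{equation}
With exact gradients every epoch is accurate, with $\xi=0$.

\begin{lemma}[Smoothness under stale gradients]\label{lem:smooth}
In an accurate epoch, if $\lambda$ attains $P(x,y)$, then for all $v$,
\[
P(x+v,y)\le P(x,y)+\ip{p(x,\lambda)}v+\tfrac M2\|v\|^2 .
\]
\end{lemma}
\begin{proof}
Fix $\lambda'\in\Lambda$ and write
\[
T_i=s_i(x)+\tau,\quad d_i=|\lambda_i'-\lambda_i|,\quad t_i=\max\{\lambda_i,\lambda_i'\},\quad W_i=\ell(t_i+1/N)(1+t_i/\chi).
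\]
Since $\sum_it_i\le2$, $\sum_it_i^2\le2\chi$ and $N\chi\ge1$, we have $\sum_iW_i\le7\ell$.

We first bound the cost of changing the weights. Between $\lambda_i$ and $\lambda_i'$ we have $h''\le-1/W_i$. Parametrize the segment from $\lambda$ to $\lambda'$ by $[0,1]$. By \eqref{eq:H1}, the function maximized in $P(x,y)$ is strongly concave along this segment with modulus $\sum_iT_id_i^2/W_i$. Its maximum is at $\lambda$, so
\begin{equation}\label{eq:cost}
H(x,\lambda')+\ip{c(\lambda')}{y-x}\le P(x,y)-\sum_i\frac{T_id_i^2}{2W_i}.
\end{equation}

Next we bound the change in the residual. Apply Lemma~\ref{lem:coco} at the base point $\bar x$, once with $u=x$ and once with $u=a$. The linear terms cancel in the sum, leaving
\[
\|\nabla f_i(x)-\nabla f_i(\bar x)\|^2+\|\nabla f_i(\bar x)-\nabla f_i(a)\|^2\le2Ls_i(x).
\]
By \eqref{eq:acc} and Cauchy--Schwarz,
\[
\|\nabla f_i(x)-\nabla f_i(\bar x)\|+\|\nabla f_i(\bar x)-c_i\|\le\sqrt{3(2Ls_i(x)+\xi^2)}=\sqrt{6LT_i}.
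\]
Now $p(x,\lambda)=\sum_i\big[\lambda_i(\nabla f_i(\bar x)-c_i)+h(\lambda_i)(\nabla f_i(x)-\nabla f_i(\bar x))\big]$, and $h$ is $1$-Lipschitz. Hence
\begin{equation}\label{eq:gain}
\ip{p(x,\lambda')-p(x,\lambda)}v\le\sum_id_i\sqrt{6LT_i}\,\|v\|\le\sum_i\frac{T_id_i^2}{2W_i}+3L\|v\|^2\sum_iW_i .
\end{equation}

Finally, smoothness of $H(\cdot,\lambda')$, followed by \eqref{eq:cost} and \eqref{eq:gain}, gives
\begin{align*}
H(x+v,\lambda')+\ip{c(\lambda')}{y-x-v}
&\le H(x,\lambda')+\ip{c(\lambda')}{y-x}+\ip{p(x,\lambda')}v+\tfrac L2\|v\|^2\\
&\le P(x,y)+\ip{p(x,\lambda)}v+\big(21\ell+\tfrac12\big)L\|v\|^2 .
\end{align*}
Maximize over $\lambda'$ and use $\ell\ge1$.
\end{proof}

\section{Convergence of \alg}
We analyze one iteration, then one epoch, and then the whole run. Condition~\ref{cond:par} gives
\begin{equation}\label{eq:par}
M=\mu\gamma^2,\qquad\beta_0=\mu\gamma,\qquad K\le\gamma,\qquad K/b\le\ell,\qquad A_K=7\gamma+K\le8\gamma .
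\end{equation}

\subsection{One Iteration}
Fix an accurate epoch. Set $x_0=a$ and let $\lambda_0$ attain $P(a,a)$. For $t\ge1$ we have $z_t-w_{t-1}=A_t(y_t-x_t)$, so by \eqref{eq:sub} the vector $\lambda_t$ attains $P(x_t,y_t)$. For $t\ge0$ define
\begin{align*}
p_t&=p(x_t,\lambda_t), & m_t(y)&=H(x_t,\lambda_t)+\ip{c(\lambda_t)+p_t}{y-x_t},\\
r_t&=\hat p_t-p_t, & U_t&=m_t(y_t)+M\|y_t-x_t\|^2 .
\end{align*}
The affine function $m_t$ is tangent to $H(\cdot,\lambda_t)$ at $x_t$, and so lies below it. We also define
\begin{align*}
Z_t&=A_t\big(U_t+\omega(y_t)-F(x^\star)-\tau\big)+\tfrac{\beta_t}2\|w_t-x^\star\|^2,\\
\sigma_t^2&=\sum_i\Big[h(\lambda_{t,i})\|\nabla f_i(x_t)-\nabla f_i(a)\|^2+\big(\lambda_{t,i}-h(\lambda_{t,i})\big)\|\nabla f_i(\bar x_t)-\nabla f_i(a)\|^2\Big].
\end{align*}
Note that $m_t(y_t)=P(x_t,y_t)+\ip{p_t}{y_t-x_t}$. Lemma~\ref{lem:smooth} at $(x_t,y_t)$ with displacement $y_t-x_t+v$ therefore gives, for all $t\ge0$ and all $v$,
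\begin{equation}\label{eq:upper}
P(y_t+v,y_t)\le U_t+\ip{p_t}v+M\|v\|^2 .
\end{equation}

\begin{lemma}\label{lem:iter}
For $t=1,\dots,K$,
\[
Z_t\le Z_{t-1}+\nu\,\gap(a)-\frac\nu{2L}\sigma_t^2+\frac3{2\beta_0}\big(\|r_t\|^2+\|r_{t-1}\|^2\big)-\ip{r_t}{z_t-x^\star}.
\]
\end{lemma}
\begin{proof}
We have $A_ty_t=A_{t-1}y_{t-1}+\nu a+z_t$ and $A_t=A_{t-1}+\nu+1$. We bound $m_t$ at each of the three points in this convex combination.

\emph{At $y_{t-1}$.} For every $v$,
\[
m_t(y_{t-1})+\ip{p_t}v\le H(y_{t-1}+v,\lambda_t)-\ip{c(\lambda_t)}v\le P(y_{t-1}+v,y_{t-1}).
\]
Apply \eqref{eq:upper} at index $t-1$ with $v=(p_t-p_{t-1})/(2M)$ to get
\begin{equation}\label{eq:a}
m_t(y_{t-1})\le U_{t-1}-\tfrac1{4M}\|p_t-p_{t-1}\|^2 .
\end{equation}

\emph{At $a$.} Both $f_i$ and $\tilde f_i$ have gradient $\nabla f_i(a)$ at $a$. Apply Lemma~\ref{lem:coco} to each term of \eqref{eq:H2}, and then Lemma~\ref{lem:sandwich}:
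\begin{equation}\label{eq:b}
m_t(a)\le H(a,\lambda_t)-\tfrac1{2L}\sigma_t^2\le\Phi(a)+\tau-\tfrac1{2L}\sigma_t^2 .
\end{equation}

\emph{At $z_t$.} Lemma~\ref{lem:sandwich} gives $m_t(x^\star)\le\Phi(x^\star)+\tau$. Use Lemma~\ref{lem:prox} with $g=c(\lambda_t)+\hat p_t$, $g'=c(\lambda_t)+\hat p_{t-1}$, $u=x^\star$ and $\beta=\beta_{t-1}\ge\beta_0$. The slope of $m_t$ is $g-r_t$, so
\begin{equation}\label{eq:c}
\begin{aligned}
m_t(z_t)+\omega(z_t)-F(x^\star)-\tau\le{}&\tfrac{\beta_{t-1}}2\|w_{t-1}-x^\star\|^2-\tfrac{\beta_t}2\|w_t-x^\star\|^2-\tfrac{\beta_0}2\|z_t-w_{t-1}\|^2\\
&+\tfrac1{2\beta_0}\|\hat p_t-\hat p_{t-1}\|^2-\ip{r_t}{z_t-x^\star}.
\end{aligned}
\end{equation}

Add \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c} with weights $A_{t-1}$, $\nu$ and $1$. Use convexity of $\omega$, together with
\[
A_tM\|y_t-x_t\|^2=\tfrac M{A_t}\|z_t-w_{t-1}\|^2,\qquad
\|\hat p_t-\hat p_{t-1}\|^2\le3\big(\|p_t-p_{t-1}\|^2+\|r_t\|^2+\|r_{t-1}\|^2\big).
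\]
This yields the claim with two extra terms on the right:
\[
\Big(\frac M{A_t}-\frac{\beta_0}2\Big)\|z_t-w_{t-1}\|^2+\Big(\frac3{2\beta_0}-\frac{A_{t-1}}{4M}\Big)\|p_t-p_{t-1}\|^2 .
\]
Both are nonpositive, because $A_t\ge A_{t-1}\ge6\gamma=6M/\beta_0$.
\end{proof}

\subsection{One Epoch}
Let $\Psi(a,w)=\gap(a)+\frac{\beta_K}{4A_K}\|w-x^\star\|^2$.

\begin{lemma}\label{lem:epoch}
Conditionally on the inputs of an accurate epoch, its output $(a^+,w^+)$ satisfies
\[
\E\,\Psi(a^+,w^+)\le(1-\theta)\Psi(a,w)+\tau .
\]
\end{lemma}
\begin{proof}
Gradients and proximal maps are Lipschitz, so all iterates have finite second moments. For $t\ge1$, condition on everything before the sampling step of iteration $t$. This fixes $x_t$, $\lambda_t$ and $z_t$. By \eqref{eq:H2}, each sampled vector $g-c_i$ has mean $p_t$. By \eqref{eq:acc}, its second moment is at most $2\sigma_t^2+2\xi^2+\zeta^2/J$. Therefore
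\[
\E\ip{r_t}{z_t-x^\star}=0,\qquad\E\|r_t\|^2\le(2\E\sigma_t^2+3\xi^2)/b .
\]
Also $\|r_0\|=\|\sum_i\lambda_{0,i}(\nabla f_i(a)-c_i)\|\le\xi$.

Sum Lemma~\ref{lem:iter} over $t$ and take expectations. By \eqref{eq:par}, the coefficient of $\E\sigma_t^2$ is at most
\[
\frac6{b\beta_0}-\frac\nu{2L}\le\frac{6\nu}{43L}-\frac\nu{2L}\le0 .
\]
The terms in $\xi^2$ total at most $(\frac32+\frac{9K}b)\xi^2/\beta_0\le22\ell L\tau/\beta_0\le A_K\tau$. Moreover $U_0=P(a,a)\le\Phi(a)+\tau$ and $A_0+K\nu=A_K-K$. Hence
\[
\E Z_K\le(A_K-K)\gap(a)+\tfrac{\beta_0}2\|w-x^\star\|^2+A_K\tau .
\]

By \eqref{eq:upper} with $v=0$ and Lemma~\ref{lem:sandwich}, we have $U_K\ge2\Phi(a^+)-\Phi(a)$. By convexity, $\omega(y_K)\ge2\omega(a^+)-\omega(a)$. Thus
\[
Z_K\ge A_K\big(2\,\gap(a^+)-\gap(a)-\tau\big)+\tfrac{\beta_K}2\|w^+-x^\star\|^2 .
\]
Combining the last two displays and dividing by $2A_K$ gives
\[
\E\,\Psi(a^+,w^+)\le\Big(1-\frac K{2A_K}\Big)\gap(a)+\Big(1-\frac K{\gamma+K}\Big)\frac{\beta_K}{4A_K}\|w-x^\star\|^2+\tau .
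\]
By \eqref{eq:par}, both factors in parentheses are at most $1-\theta$.
\end{proof}

\subsection{Convergence Analysis}
Since $\beta_K\le\mu A_K$, strong convexity gives $\Psi(x^0,x^0)\le2\,\gap(x^0)$.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
The rate follows by iterating Lemma~\ref{lem:epoch} with $\tau=0$. An epoch has one round at the anchor and two per iteration, and each client reports one loss at the anchor and two per iteration. Since $K\le2\sqrt{\ell N}$ and $\ell\le2N$, the number of uploads is $N+Kb\le N+K^2/\ell+K\le8N$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
For the first part, take $S=\lceil\theta^{-1}\ln(2\Delta_0/\eps)\rceil$, and note that $K/\theta=16\gamma$ and $N/\theta=O(N+\sqrt{N\kappa})$.

The second part uses the reduction of \cite{reduction}. Let $F_j=F+\frac{\mu_j}2\|\cdot-x^0\|^2$ with $\mu_j=2^{-j}\Delta_0/D^2$. Then $F(x^\star)\le\min F_j\le F(x^\star)+2^{-j-1}\Delta_0$. For $j\ge1$, obtain $x^j$ from $x^{j-1}$ by reducing the expected gap of $F_j$ by a factor of four. Since $F_j\le F_{j-1}$,
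\[
\E F_j(x^j)-F(x^\star)\le2^{-j-1}\Delta_0+\tfrac14\big(\E F_{j-1}(x^{j-1})-F(x^\star)\big).
\]
By induction the left side is at most $2^{-j}\Delta_0$. Stop at $j=\lceil\log_2(\Delta_0/\eps)\rceil$. Stage $j$ has condition number $\max\{1,L/\mu_j\}$, and summing the costs from the first part gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
In epoch $s$ we have $\zeta^2/J_s\le\xi^2/144$. By Chebyshev's inequality, each of a client's $k$ means is farther than $\xi/3$ from $\nabla f_i(a^s)$ with probability at most $1/16$. The probability that at least half are that far is at most $2^k16^{-k/2}=2^{-k}$. Otherwise every close mean passes the selection rule, and every mean that passes is within $2\xi/3$ of a close one. In that case $\|c_i-\nabla f_i(a^s)\|\le\xi$.

Consider a modified run that replaces any $c_i$ violating this bound by $\nabla f_i(a^s)$. It coincides with the real run except with probability at most $NS2^{-k}\le1/20$. All its epochs are accurate, so Lemma~\ref{lem:epoch} and induction give
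\[
\E\,\Psi(a^s,w^s)\le2\Delta_0(1-\theta/2)^s .
\]
Its final expected gap is thus at most $\eps/20$. Markov's inequality and a union bound give success probability at least $0.9$ for the real run.

We have $S=O(\theta^{-1}\log(\Delta_0/\eps))$, which gives the bounds on rounds and uploads. Epoch $s$ makes at most $8NkJ_s$ gradient queries. By minimality of $S$ we have $\tau_{S-1}\ge\theta\eps/40$, and so $\sum_{s<S}1/\tau_s\le80/(\theta^2\eps)$. The total number of queries is therefore $O(kNS+kN\zeta^2/(L\theta^2\eps))$. Finally, $N/(L\theta^2)=O((1+N/\kappa)/\mu)$.
\end{proof}

\section{Proof of the Lower Bounds}
We use Nesterov's quadratic chain \cite{nesterov}, with one copy per client as in \cite{lanzhou}, and with random directions and flat regions as in \cite{ws}. We must check that loss reports do not help and that the bounds carry over to $(\Lambda,\psi)$. Throughout, $x^0=0$ and $\omega=\frac\mu2\|\cdot\|^2$. We normalize $\min_\Lambda\psi=0$ and count the output as one of the $Q$ queries.

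\paragraph{The instance.} We use $n$ chains. For the bound on rounds, $n=1$ and all clients have the same loss. For the bound on uploads, $n=N$ and client $i$ has chain $i$. Let $\Gamma=L/(16n)$, and let $q\in(0,1)$ solve
\[
(1-q)^2/q=\mu/\Gamma=16n/\kappa .
\]
Choose $m>Q$ with $q^{2(m-Q)}\le\frac12$, and choose $\alpha>0$ with $n\Gamma\alpha^2q=\Delta_0/2$. Let $(v_{i,j})_{i\le n,\,j\le m}$ be a uniformly random orthonormal family in $\R^d$. Put $u_{i,j}=v_{i,j}-v_{i,j+1}$ for $j<m$, and $u_{i,m}=\sqrt{1-q}\,v_{i,m}$. For $\delta\ge0$ define
\begin{equation}\label{eq:hard}
f_i^\delta(x)=\frac\mu2\|x\|^2+\frac L{16}\Big[\big(\alpha-\ip{v_{i,1}}x\big)^2+\sum_{j=1}^m\big(|\ip{u_{i,j}}x|-2\delta\|x\|\big)_+^2\Big].
\end{equation}
Let $F^\delta$ be the resulting objective \eqref{eq:dro}. Below, the constants in $O(\delta)$ do not depend on $d$ or on the random family.

Each term of the sum has a Lipschitz gradient, and almost everywhere its Hessian is either $0$ or $2u_{i,j}u_{i,j}^\top+O(\delta)$. Also $v_{i,1}v_{i,1}^\top+\sum_ju_{i,j}u_{i,j}^\top\preceq4I$. The Hessian of $f_i^\delta$ therefore has eigenvalues between $\mu-O(\delta)$ and $\mu+L/2+O(\delta)$. Since $\kappa\ge4$, the function $f_i^\delta$ is convex and $L$-smooth for small $\delta$.

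\paragraph{Accurate points use many directions.} Let $\bar F=\frac1n\sum_if_i^0+\omega$, which is a $2\mu$-strongly convex quadratic. In the coordinates $y_j$ of one chain, its optimality conditions are
\[
\mu y_j+\Gamma(2y_j-y_{j-1}-y_{j+1})=0,\qquad y_0=\alpha,\quad y_{m+1}=qy_m .
\]
Its minimizer is thus $x^\circ=\alpha\sum_{i,j}q^jv_{i,j}$, and $\bar F(0)-\bar F(x^\circ)=n\Gamma\alpha^2q=\Delta_0/2$.

The uniform weights are feasible and minimize $\psi$. So $F^0\ge\bar F$, with equality wherever all client losses agree. They agree at $0$ and at $x^\circ$. Hence $x^\circ$ also minimizes $F^0$, with the same initial gap.

Suppose that $x$ is orthogonal to $v_{i,j}$ for all $j>k_i$, where $k_i\le Q$. Then
\begin{equation}\label{eq:tail}
F^0(x)-F^0(x^\circ)\ge\mu\|x-x^\circ\|^2\ge\frac{\mu\alpha^2q^2}{2(1-q^2)}\sum_iq^{2k_i}
=\frac{\Delta_0}{4n}\,\frac{1-q}{1+q}\sum_iq^{2k_i}\ge\frac{\Delta_0}{4n\sqrt\kappa}\sum_iq^{2k_i}.
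\end{equation}
The last step uses $(\frac{1+q}{1-q})^2=1+\frac\kappa{4n}\le\kappa$.

We have $|F^\delta(x)-F^0(x)|\le O(\delta)\|x\|^2$. Since $F^\delta(x)\ge\mu\|x\|^2$ and $F^\delta(0)=L\alpha^2/16$, all $\eps$-minimizers of $F^\delta$ lie in a ball whose radius does not depend on $\delta$ or $d$. We can therefore fix a small $\delta>0$ with two further properties. First, the initial gap of $F^\delta$ is at most $\Delta_0$. Second, if an $\eps$-minimizer $x$ of $F^\delta$ satisfies
\begin{equation}\label{eq:hidden}
|\ip{v_{i,j}}x|\le\delta\|x\|\qquad\text{for all $i$ and all $j>k_i$,}
\end{equation}
then removing these components from $x$ gives a $2\eps$-minimizer of $F^0$. For such an $x$, \eqref{eq:tail} and $\eps\le\Delta_0/(64\kappa)$ imply
\[
\frac1n\sum_iq^{2k_i}\le\frac{8\sqrt\kappa\,\eps}{\Delta_0}\le\sqrt{\frac\eps{\Delta_0}}\le\frac12 .
\]
In particular, at least half of the $k_i$ are positive. Jensen's inequality and $\ln(1/q)\le q^{-1/2}-q^{1/2}=4\sqrt{n/\kappa}$ then give
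\begin{equation}\label{eq:count}
\sum_ik_i\ge\max\Big\{\frac n2,\ \frac{\sqrt{n\kappa}}{16}\ln\frac{\Delta_0}\eps\Big\}.
\end{equation}

\paragraph{Loss reports do not reveal directions.} For $n=1$, let $k_1$ be the number of completed rounds. For $n=N$, answer the queries one at a time and let $k_i$ be the number of completed uploads of client $i$. Call $v_{i,j}$ \emph{hidden} while $j>k_i$.

Consider a truncated run in which losses are exact, but gradients omit the terms $j>k_i$ of the sum in \eqref{eq:hard}. At a point satisfying \eqref{eq:hidden}, the omitted terms have zero gradient. So the truncated and real runs coincide if all queries of the truncated run satisfy \eqref{eq:hidden}.

Fix one vector $v=v_{i,j}$, and condition on the other vectors and on the protocol's random seed. Then $v$ is uniform on the unit sphere of a subspace of dimension $d'=d-nm+1$. While $v$ remains hidden, the past replies of the truncated run depend on it only through the numbers $\ip vx$ at the queried points. Project the points queried during this time onto the subspace and orthonormalize them in order. By rotation invariance, the coordinates of $v$ along these adaptively chosen directions are distributed as its coordinates along fixed orthonormal directions. Their squares therefore sum to at most $Q/d'$ in expectation.

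By Markov's inequality and a union bound over $v$, all queries satisfy \eqref{eq:hidden} except with probability at most $nmQ/(d'\delta^2)$. This is below $0.1$ for large $d$. So with positive probability the output is an $\eps$-minimizer satisfying \eqref{eq:hidden}, and \eqref{eq:count} holds. Taking $n=1$ gives the bound on rounds, and taking $n=N$ gives the bound on uploads.

\paragraph{Gradient queries.} Give every client the loss $-2\sqrt{\mu\eps}\,\ip vx$, where $v$ is a uniformly random unit vector. The initial gap is $2\eps\le\Delta_0$. Let $\pi=\min\{1,4\mu\eps/\zeta^2\}$. A gradient query returns $1/\pi$ times the gradient with probability $\pi$, and zero otherwise. This satisfies Assumption~\ref{as:noise}.

If at most $1/(4\pi)$ gradient queries are made, they all return zero with probability at least $3/4$. In the run where they all return zero, the preceding argument shows that for large $d$ the output satisfies $|\ip vx|\le\|x\|/2$ with probability at least $0.9$. Such a point has gap at least $\frac34\cdot2\eps>\eps$. The protocol would then fail with probability more than $1/2$. It must therefore make more than $1/(4\pi)\ge\zeta^2/(16\mu\eps)$ gradient queries in the worst case. This proves Theorem~\ref{thm:lower}. \qed

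\end{document}
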